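# The Complexity of α-Rank in Large Two-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how hard it is to obtain the multi-population α-Rank distribution of a game with exponentially many policies, which is the target of α-Rank-based population training. Our main result holds for every two-player zero-sum game with at most $N$ policies per player, with ties allowed and at any ranking intensity $\alpha$. Although the α-Rank process can be metastable, its stationary distribution can be approximated from a random population of $\mathrm{poly}(m,\log N)$ profiles, where $m$ is α-Rank's population-size parameter. The approximation uses only statistics of trajectories in which the mover changes $\mathrm{poly}(m,\log N)$ times on average. Consequently, for polynomially bounded $m$, α-Rank of zero-sum game trees and circuit games can be approximated within the polynomial hierarchy. For zero-sum perfect-recall trees without ties and with $\alpha=\infty$, randomized polynomial time with an NP oracle suffices. We show that this case is NP-hard, although its Nash equilibria are computable in polynomial time. For general-sum two-player trees, the problem is PSPACE-hard.

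## 1 Introduction

Population-based training solves a large game through a small one. Policy-Space Response Oracles (PSRO) grows a population of policies, analyzes the meta-game among them, and uses the answer as a proxy for the underlying game (Lanctot et al., 2017). Since Nash equilibria are hard to compute outside the two-player zero-sum setting, Muller et al. (2020) proposed to aim instead for α-Rank (Omidshafiei et al., 2019), the stationary distribution of an evolutionary process on pure strategy profiles. They asked whether a population can recover the α-Rank distribution of the underlying game.

Their guarantees concern the support of this distribution. With a novelty-bound oracle, the population eventually contains a sink component of the response graph, which may be as large as the game. Likewise, α-Rank is tractable in the size of the payoff table, but a game tree has exponentially many policies. This leaves two questions. Does a small population determine the α-Rank distribution? Is that distribution easier to compute than the equilibrium it replaces?

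We address both questions for two players and two populations. In zero-sum games, we prove that the α-Rank process repeatedly forgets all but $O(\log m+\log\log N)$ bits about its past. We then prove that any Markov chain with this property can be replaced by a chain on a small random population, whose size depends only logarithmically on how slowly the original chain equilibrates. For polynomially bounded $m$, this places zero-sum α-Rank in the polynomial hierarchy. For zero-sum trees without ties at $\alpha=\infty$, it shows that approximating α-Rank is equivalent to NP under randomized Turing reductions. For general-sum trees we prove PSPACE-hardness, so the zero-sum upper bounds do not extend unless the hierarchy collapses. Under standard complexity assumptions, α-Rank is therefore harder than Nash equilibrium for both kinds of game tree.

## 2 Preliminaries

**Games.** Player $k\in\{1,2\}$ has a set $S^k$ of at most $N$ pure policies and a payoff function $M^k$ on $S=S^1\times S^2$. The game is *zero-sum* if $M^2=-M^1$. It is *tie-free* if every unilateral change of policy changes the deviator's payoff. The *response graph* has an edge for each strictly improving unilateral deviation. Its sink strongly-connected components are called SSCCs.

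**Representations.** A *game tree* is an explicitly given extensive-form game with chance, imperfect information, perfect recall and rational data. Its policies are the reduced pure strategies. In a *circuit game*, policies are numbered in binary and a Boolean circuit computes the payoffs.

**α-Rank.** For $\alpha\in(0,\infty)$ and an integer $m\ge2$, the fixation probability of a payoff gain $x$ is
$$\rho(x)=\frac{1-e^{-\alpha x}}{1-e^{-\alpha mx}},\qquad \rho(0)=\frac1m .$$
For $\alpha=\infty$ we take the pointwise limit. In all cases $\rho\le1$, and $\rho(x)\ge1/m$ for $x\ge0$.

We run the chain in continuous time, which preserves its stationary distributions. Every policy has an independent Poisson clock of rate one. When it rings, its owner adopts it with probability $\rho(\text{gain})$. Each adoption is a *move*, even if the policy was already in use. At profile $s$, players 1 and 2 move at total rates $a(s)$ and $b(s)$, both in $[1/m,N]$. A *turn* is a maximal sequence of consecutive moves by one player.

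Write $X_t$ for this process and $\mathcal L$ for its generator. The α-Rank distribution $\pi$ is its stationary distribution. At $\alpha=\infty$, the version used by Muller et al. (2020), $\pi$ is the limit of the finite-$\alpha$ distributions. It is stationary for the limiting process.

**Approximation.** To *approximate α-Rank* is to output a number within $\pi(A)/r+2^{-r}$ of $\pi(A)$. The input is the game, a circuit recognizing $A\subseteq S$, a rational or infinite $\alpha$, and the integers $m,r$ in unary. We write $\operatorname{osc}h=\max h-\min h$.

## 3 Recovering α-Rank from a Small Population

We first say what it means for a chain to forget.

**Definition 1.** Consider a finite continuous-time chain with generator $\mathcal L$ and a unique stationary distribution $\pi$, and let $C,B\ge1$. A *$(C,B)$-checkpoint rule* is a randomized stopping time $\tau$ of finite mean, together with a fully supported distribution $\mu$, such that:

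1. $P(x,y):=\Pr_x(X_\tau=y)\le C\mu(y)$ for all states $x,y$.
2. $\mathbb E_x\tau\ge1/B$ for all $x$.
3. For every set $A$, the equation $-\mathcal Lh=\mathbf 1_A-\pi(A)$ has a solution with $\operatorname{osc}h\le B$.

The first condition is the substantial one. It says that a checkpoint carries at most $\log_2C$ bits about the starting state. It allows several nearly closed regions, with exponentially rare transitions between them. The parameter $B$ will enter our population and trajectory bounds only through its logarithm.

Applying the rule repeatedly gives a sequence of checkpoints. For $\gamma\in(0,1)$, an *episode* runs the chain until checkpoint number $J+1$, where $J$ is independent and $\Pr(J=r)=\gamma(1-\gamma)^r$ for $r\ge0$. Let $Q(x,y)$ be the probability that an episode from $x$ ends at $y$, and let $T(x,A)$ be the expected time it spends in $A$.

> **Algorithm 1: Population estimate of α-Rank**
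>
> 1. **Sample** a population $y_0,\dots,y_n$ independently from $\mu$.
> 2. **Complete** a meta-chain on $\{0,\dots,n\}$ with rates $q_{ij}=Q(y_i,y_j)/(n\mu(y_j))$ for $i\ne j$.
> 3. **Solve** for any stationary distribution $p$ of the meta-chain.
> 4. **Return** $\hat\pi(A)=\sum_ip_iT(y_i,A)\big/\sum_ip_iT(y_i,S)$.

Unlike a PSRO meta-game, the meta-chain records how members reach one another through the underlying game. This is how it accounts for rare transitions through policies outside the population.

## 4 The Complexity of α-Rank

Table 1 summarizes the results for game trees. All proofs are in Appendix A.

| Two-player game tree | Nash | α-Rank, lower bound | α-Rank, upper bound |
|---|---|---|---|
| Zero-sum, tie-free, $\alpha=\infty$ | P | NP-hard (Theorem 5) | $\mathrm{BPP}^{\mathrm{NP}}$ (Theorem 4) |
| Zero-sum, ties allowed, any $\alpha$ | P | NP-hard (Theorem 5) | Polynomial hierarchy (Theorem 4) |
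| General-sum | PPAD | PSPACE-hard (Theorem 6) | Not treated |

*Table 1: Overview of results, with $m$ in unary. The Nash entries are due to Koller et al. (1994) and Daskalakis et al. (2006).*

### 4.1 Zero-Sum Dynamics Forget

Let $\ell$ be the least positive integer with $2^\ell>64Nm(\ell+1)^2$, so that $\ell=O(\log(Nm))$.

**Theorem 1.** *In every two-player zero-sum game, for all $\alpha\in(0,\infty]$ and $m\ge2$, the α-Rank process has a unique stationary distribution and a $(C,B)$-checkpoint rule with*
$$\mu(s)\propto\frac1{a(s)b(s)},\qquad C=O(m^2\ell^8),\qquad B=4Nm^2 .$$
*From any profile, the expected number of turns before the checkpoint is $O(\ell^3)$.*

Intuitively, a player who moves at rate $a$ has typically held her policy for time about $1/a$. The clock of any given policy rings in so short a window with probability about $1/a$, which suggests the bound $1/(ab)$. The zero-sum assumption makes the sum of these bounds small.

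### 4.2 Forgetting Makes a Small Population Sufficient

The next theorem concerns arbitrary Markov chains and does not assume reversibility.

**Theorem 2.** *Suppose a chain has a $(C,B)$-checkpoint rule, and let $\varepsilon,\delta,\beta\in(0,1)$. There are $n$, $1/\gamma$ and $1/\zeta$, polynomially bounded in $C$, $\log(B/\beta)$, $1/\varepsilon$ and $1/\delta$, with the following property. For each fixed set $A$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$|\hat\pi(A)-\pi(A)|\le\varepsilon\,(\pi(A)+\beta).$$
*On the same event, the bound holds for all nonnegative approximate rates $\tilde q_{ij}$ with $|\tilde q_{ij}-q_{ij}|\le\zeta\big(q_{ij}+\beta/(nB^2)\big)$.*

The usual perturbation argument multiplies the sampling error by $\operatorname{osc}h$, and so needs a population polynomial in $B$. We show that the error is instead governed by the average change of $h$ between checkpoints. Forgetting makes this quantity only logarithmic in $B$.

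Theorems 1 and 2 together give the main result.

**Corollary 3.** *In every two-player zero-sum game and for every $\alpha\in(0,\infty]$, Algorithm 1 estimates the α-Rank mass of any fixed set $A$ within $\varepsilon(\pi(A)+\beta)$, with probability at least $1-\delta$. The population size and the expected number of turns per episode are polynomial in $\log N$, $m$, $\log(1/\beta)$, $1/\varepsilon$ and $1/\delta$.*

### 4.3 Upper and Lower Bounds

Algorithm 1 must sample from $\mu$ and evaluate small probabilities to relative accuracy. Both tasks reduce to approximate counting.

**Theorem 4.** *For two-player zero-sum games, α-Rank can be approximated:*

1. *for game trees and circuit games, with ties allowed and any $\alpha$, in polynomial time with an oracle for a fixed level of the polynomial hierarchy;*
2. *for tie-free game trees with $\alpha=\infty$, in randomized polynomial time with an NP oracle;*
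3. *for tie-free circuit games with $\alpha=\infty$, in randomized polynomial time with a $\Sigma_2^p$ oracle.*

The last two bounds have matching hardness results. The *gap problem* is to distinguish $\pi(A)\ge2/3$ from $\pi(A)\le1/3$.

**Theorem 5.** *Fix $\alpha\in(0,\infty]$ and $m\ge2$. For tie-free two-player zero-sum games, the gap problem is NP-hard for game trees and $\Sigma_2^p$-hard for circuit games.*

**Theorem 6.** *Fix $\alpha\in(0,\infty]$ and $m\ge2$. For tie-free two-player general-sum game trees, the gap problem is PSPACE-hard. So is finding a single profile in an SSCC.*

Best responses and the preference-based best responses of Muller et al. (2020) are computable with an NP oracle. Hence no polynomial-time training procedure using them can identify an SSCC profile in every general-sum tree, unless $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$. Adding a passive player who balances the payoffs extends Theorem 6 to three-player zero-sum games.

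## 5 Related Work

Earlier work falls into three groups: algorithms for α-Rank, the theory of sink equilibria, and the reduction of Markov chains.

Rowland et al. (2019) estimate α-Rank from noisy payoffs, Du et al. (2021) exploit low rank, and Yang et al. (2020) use stochastic optimization. The costs of these methods grow at least linearly in the number of policies. We know of no earlier bound within the polynomial hierarchy for multi-population α-Rank in succinct zero-sum games.

Fabrikant and Papadimitriou (2008) and Mirrokni and Skopalik (2009) prove PSPACE-hardness for sink equilibria of many-player succinct games. Hakim et al. (2024) note that such hardness extends to Bayesian and extensive-form games. Theorem 6 follows the same idea of simulating a machine, with two players and no ties, and serves as the contrast to our zero-sum results. Biggar and Shames (2023) prove that zero-sum games have a unique SSCC by examining $2\times2$ subgames. The first step in our proof of Theorem 1 is a quantitative form of that observation.

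Algorithm 1 is a Nyström-type discretization in the spirit of Markov state models (Sarich et al., 2010), and checkpoints resemble the splitting technique of Nummelin (1978). O'Cinneide (1993) bounds the sensitivity of a stationary distribution to relative errors by a factor proportional to the number of states. Our Lemma 8 serves a similar purpose with the factor $O(C\log(B/\beta))$, using the $x\log x$ function familiar from Doob's $L\log L$ inequality. The theme that loss of memory limits the complexity of invariant measures appears in Braverman et al. (2012), for noisy dynamical systems.

## 6 Discussion

In two-player zero-sum games, a small population and trajectories with few turns suffice to approximate α-Rank. In general-sum games, the α-Rank process can carry out arbitrary polynomial-space computations. In neither case does tractability on the meta-game carry over to the underlying game.

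Algorithm 1 is not yet a practical training method. Its polynomial bounds have high degree, and by Theorem 5 it has no efficient implementation for all zero-sum trees unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The exact level of the hierarchy for games with ties, which include standard poker, remains open.

## References

- O. Biggar and I. Shames. The graph structure of two-player games. *Scientific Reports*, 2023.
- M. Braverman, A. Grigo and C. Rojas. Noise vs computational intractability in dynamics. *ITCS*, 2012.
- C. Daskalakis, A. Fabrikant and C. Papadimitriou. The game world is flat: The complexity of Nash equilibria in succinct games. *ICALP*, 2006.
- Y. Du et al. Estimating α-Rank from a few entries with low rank matrix completion. *ICML*, 2021.
- A. Fabrikant and C. Papadimitriou. The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. *SODA*, 2008.
- P. Gopalan et al. An FPTAS for #Knapsack and related counting problems. *FOCS*, 2011.
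- R. Hakim, J. Milionis, C. Papadimitriou and G. Piliouras. Swim till you sink: Computing the limit of a game. arXiv:2408.11146, 2024.
- M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 1986.
- D. Koller, N. Megiddo and B. von Stengel. Fast algorithms for finding randomized strategies in game trees. *STOC*, 1994.
- M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. *NeurIPS*, 2017.
- V. Mirrokni and A. Skopalik. On the complexity of Nash dynamics and sink equilibria. *EC*, 2009.
- P. Muller et al. A generalized training approach for multiagent learning. *ICLR*, 2020.
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie*, 1978.
- C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 1993.
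- S. Omidshafiei et al. α-Rank: Multi-agent evaluation by evolution. *Scientific Reports*, 2019.
- M. Rowland et al. Multiagent evaluation under incomplete information. *NeurIPS*, 2019.
- M. Sarich, F. Noé and C. Schütte. On the approximation quality of Markov state models. *Multiscale Modeling & Simulation*, 2010.
- L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 1985.
- Y. Yang et al. $\alpha^\alpha$-Rank: Practically scaling α-Rank through stochastic optimisation. *AAMAS*, 2020.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Write $M=M^1$. Player 1 chooses rows to maximize $M$, and player 2 chooses columns to minimize it. A move with nonnegative gain is a *weak improvement*, and has rate at least $1/m$.

**Uniqueness and the bound on $h$.** Take $s=(i,j)$ and $s'=(i',j')$ with $M(s)\ge M(s')$, and let $z=(i,j')$. The following moves are weak improvements:

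- $s\to z$ and $s'\to z$, if $M(s')\le M(z)\le M(s)$;
- $s'\to z\to s$, if $M(z)>M(s)$;
- $s\to z\to s'$, if $M(z)<M(s')$.

The stochastic matrix $\Pi=I+\mathcal L/(2N)$ gives probability at least $1/(2Nm)$ to each weak improvement and to staying put. Any two rows of $\Pi^2$ therefore share mass at least $(2Nm)^{-2}$, so $\Pi^2$ contracts oscillation by the factor $1-(2Nm)^{-2}$. Thus the stationary distribution is unique, and
$$h=\frac1{2N}\sum_{t\ge0}\Pi^t\big(\mathbf 1_A-\pi(A)\big)$$
satisfies condition 3 of Definition 1 with $\operatorname{osc}h\le4Nm^2$.

**Lemma 7.** $\displaystyle Z:=\sum_s\frac1{a(s)b(s)}\le16m^2(2+\log_2N)^2$.

*Proof.* Let $r(s)$ and $c(s)$ count the weakly improving rows and columns at $s$, including the current ones. Let $E=\{s:r(s)\le u,\ c(s)\le v\}$. A column contains at most $u$ members of $E$, since its lowest-payoff member counts all of them. Likewise, a row contains at most $v$ members.

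Say that $s$ *points to* $s'$ if the row or the column of $s'$ is weakly improving at $s$. A member of $E$ points to at most $2uv$ members. Now take $s,s',z$ as above. If $M(z)\le M(s)$, then $s$ points to $s'$. Otherwise $M(z)>M(s')$, and $s'$ points to $s$. Hence $|E|^2/2\le2uv|E|$, that is, $|E|\le4uv$.

The profiles with $r\in(u/2,u]$ and $c\in(v/2,v]$ thus contribute at most 16 to $\sum_s1/(r(s)c(s))$. Sum over powers of two $u,v$, and use $a\ge r/m$ and $b\ge c/m$. ∎

**The rule.** Put $L=320\ell^2$. A *trial* divides time into consecutive *rounds*, each ending as soon as both players have moved in it. It proceeds as follows.

1. Draw $j$ uniformly from $\{1,\dots,\ell\}$ and $\lambda$ uniformly from the powers of two $\{2^{-\ell},\dots,2^\ell\}$.
2. At the start of round $j$, start an independent exponential timer of rate $\lambda$. End the trial when the timer rings or round $j+1$ ends, whichever is first.
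3. Suppose the timer rings during round $j+1$, at profile $y$. Let $\sigma_k$ be the time since player $k$ last moved. *Accept* with probability
$$\tfrac12\exp\big(-(a(y)\sigma_1+b(y)\sigma_2)/L\big).$$
In every other case, reject.

We repeat trials until one accepts, and let $\tau$ be that time.

**Each trial accepts with probability at least $1/L$.** Let $\theta_1,\theta_2,\dots$ be the round lengths of the uninterrupted process. Each satisfies $\Pr(\theta_i<t)\le2Nt$ and $\mathbb E\theta_i\le2m$. So with probability at least $1/2$, all of $\theta_1,\dots,\theta_{\ell+1}$ lie in
$$\big[1/(8N(\ell+1)),\ 8m(\ell+1)\big].$$
This interval lies in $[2^{-\ell},2^\ell]$, and the ratio of its endpoints is below $2^\ell$. On this event, some $j\le\ell$ has $\theta_{j+1}\ge\theta_j/2$, and some admissible $\lambda$ has $\lambda\theta_j\in[1/2,1]$. The timer therefore rings during round $j+1$ with probability at least
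$$\frac{e^{-1}(1-e^{-1/4})}{2\ell(2\ell+1)}\ge\frac4L .$$

Next fix $j,\lambda$, and measure time from the start of the timer. Let $t_1<t_2<\cdots$ be the times of player 1's moves in the uninterrupted process, and put $t_0=0$. Let $\sigma_1(t)=t-t_{i-1}$ on $(t_{i-1},t_i]$. These moves have intensity $a(X_t)$, so
$$\mathbb E\int_0^\infty\lambda e^{-\lambda t}a(X_t)\sigma_1(t)\,dt=\mathbb E\sum_{i\ge1}\lambda e^{-\lambda t_i}(t_i-t_{i-1})\le1 .$$
The inequality holds because the sum is a lower Riemann sum of a decreasing probability density. The same bound holds for player 2. During round $j+1$, these ages agree with those in the rule. Since $e^{-x}\ge1-x$, the acceptance probability is at least $\frac12(4/L-2/L)=1/L$.

Hence the expected number of trials is at most $L$. Each has at most $2(\ell+1)$ turns, which gives the $O(\ell^3)$ bound, and $\mathbb E_x\tau$ is finite. Acceptance requires a move, so $\mathbb E_x\tau\ge1/(2N)\ge1/B$.

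**The checkpoint is spread out.** Fix $y=(y^1,y^2)$, and condition on the history up to the start of the timer and on the timer's duration. At the end of this duration, let $\chi_k$ be the time since the clock of $y^k$ last rang. Set $\chi_k=\infty$ if it has not rung since the timer started. The variables $\chi_1,\chi_2$ are independent and have densities at most one on $[0,\infty)$.

If the timer rings at $y$ during round $j+1$, then $\chi_k\le\sigma_k$. So a trial accepts at $y$ with probability at most
$$\mathbb Ee^{-a(y)\chi_1/L}\cdot\mathbb Ee^{-b(y)\chi_2/L}\le\frac{L^2}{a(y)b(y)} .$$
Summing over trials gives $P(x,y)\le L^3/(a(y)b(y))=L^3Z\mu(y)$. By Lemma 7, $C=L^3Z=O(m^2\ell^8)$. ∎

### A.2 Proof of Theorem 2

We first bound the change of a function between checkpoints.

**Lemma 8.** *Let $P$ be a stochastic matrix with $P(x,y)\le C\mu(y)$. Suppose that $\operatorname{osc}h\le\Theta$ with $\Theta\ge1$, and that $|h-Ph|\le\omega$ for a function $\omega\ge1$. Put*
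$$D(x)=\sum_yP(x,y)|h(y)-h(x)|,\qquad\Lambda=3C\ln(1+\Theta).$$
*There is a function $\Psi$ with $|\Psi(y)-\Psi(x)|\le\Lambda|h(y)-h(x)|$ for all $x,y$, such that*
$$D\le6(P-I)\Psi+7\Lambda\omega .$$

*Proof.* Let $k=\lceil2C\rceil\le3C$. Define levels $t_i=\min\{t:\mu(h\le t)\ge i/k\}$ for $1\le i\le k$. An open interval containing no level has mass at most $1/(2C)$ under the law of $h$.

Let $\psi_0''(t)=1/(1+|t|)$ with $\psi_0(0)=\psi_0'(0)=0$. Put $\psi(t)=\sum_i\psi_0(t-t_i)$ and $\Psi=\psi\circ h$. On $[\min h,\max h]$ we have $|\psi'|\le\Lambda$, which gives the Lipschitz bound.

Fix $x$, and let $r$ be the distance from $h(x)$ to the nearest level. Draw $Y\sim P(x,\cdot)$ and put $\Delta=|h(Y)-h(x)|$. Then $\Pr(\Delta<r)\le C/(2C)=1/2$, so $r\le2D$, where $D=D(x)$.

Between $h(x)$ and $h(Y)$ we have $\psi''\ge1/(1+r+\Delta)$. Taylor's theorem and Jensen's inequality give
$$(P-I)\Psi(x)-\psi'(h(x))\,(P-I)h(x)\ \ge\ \mathbb E\frac{\Delta^2}{2(1+r+\Delta)}\ \ge\ \frac{D^2}{2(1+3D)}\ \ge\ \frac{3D-1}{18}.$$
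The left side is at most $(P-I)\Psi(x)+\Lambda\omega(x)$. Since $\Lambda\omega\ge1$, the lemma follows. ∎

**Setup.** Let $Of(x)=\mathbb E_x\int_0^\tau f(X_t)\,dt$. Let $h$ be $B/\beta$ times the solution in condition 3 of Definition 1, and set
$$\omega=\frac B\beta\,O\big(\mathbf 1_A+\pi(A)+\beta\big),\qquad\Theta=\frac{B^2}\beta .$$
Dynkin's formula gives
$$h-Ph=\frac B\beta\,O\big(\mathbf 1_A-\pi(A)\big).\tag{1}$$
Condition 2 gives $\omega\ge1$, so Lemma 8 applies.

Put $\eta=\varepsilon/(64\Lambda)$. Writing $\delta'=\delta/(4(n+1))$, choose the least $n$ with $C\sqrt{2\ln(2/\delta')/n}\le\eta/4$. Then set $\gamma=\eta\delta'/8$ and $\zeta=\eta/(4C)$. These parameters have the claimed size.

Let $G=\gamma\sum_{r\ge0}(1-\gamma)^rP^r$. Then
$$Q=GP,\qquad G(P-I)=\gamma(Q-I),\qquad T(x,A)=\gamma^{-1}GO\mathbf 1_A(x).\tag{2}$$

**Sampling error.** Let $f$ be $h$ or $\Psi/\Lambda$, so that the increments of $f$ are bounded by those of $h$. Fix $i$ and condition on $y_i=x$. The sum $\sum_{j\ne i}q_{ij}(f(y_j)-f(x))$ is the average of $n$ independent copies of
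$$V(y)=\frac{Q(x,y)}{\mu(y)}\big(f(y)-f(x)\big),\qquad y\sim\mu ,$$
whose mean is $(Q-I)f(x)$. We separate the last step of the episode by writing $V=V_1+V_2$, where
$$V_1(y)=\sum_z\frac{G(x,z)P(z,y)}{\mu(y)}\big(f(z)-f(x)\big),\qquad V_2(y)=\sum_z\frac{G(x,z)P(z,y)}{\mu(y)}\big(f(y)-f(z)\big).$$

Condition 1 and the triangle inequality along successive checkpoints give
$$|V_1|\le C\sum_zG(x,z)|h(z)-h(x)|\le C\sum_{r\ge0}(1-\gamma)^{r+1}P^rD(x)\le\frac C\gamma\,GD(x).$$
Also $\mathbb E|V_2|\le GD(x)$.

By Hoeffding's inequality, with probability at least $1-\delta'$, the average of $V_1$ is within $\eta\,GD(x)/(4\gamma)$ of its mean. By Markov's inequality, with probability at least $1-\delta'$, the average of $|V_2|$ is at most $GD(x)/\delta'$. With probability at least $1-\delta$, both events hold for every $i$ and both choices of $f$.

On this event, replacing $q$ by $\tilde q$ changes the sum by at most $\zeta(C/\gamma+1/\delta')GD(x)+\zeta$. Adding the errors, and using $\eta/4+2\gamma/\delta'+\zeta(C+\gamma/\delta')\le\eta$, we obtain
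$$\gamma\Big|\sum_{j\ne i}\tilde q_{ij}\big(f(y_j)-f(y_i)\big)-(Q-I)f(y_i)\Big|\le\eta\big(GD(y_i)+1\big)\quad\text{for all }i .$$

Average this inequality under a stationary distribution $p$ of $\tilde q$. The terms involving $\tilde q$ cancel. With $\nu=\sum_ip_iG(y_i,\cdot)$, identity (2) gives
$$|\nu(P-I)f|\le\eta(\nu D+1)\qquad\text{for }f\in\{h,\Psi/\Lambda\}.\tag{3}$$

**Closing the estimate.** Lemma 8 and (3) give
$$\nu D\le6\Lambda\eta(\nu D+1)+7\Lambda\,\nu\omega .$$
Since $6\Lambda\eta\le1/2$, it follows that $\nu D+1\le16\Lambda\,\nu\omega$. Now (3) with $f=h$ yields $|\nu(h-Ph)|\le(\varepsilon/4)\,\nu\omega$.

By (2), $\hat\pi(A)=\nu O\mathbf 1_A/\nu O\mathbf 1$. So by (1), the last inequality reads
$$|\hat\pi(A)-\pi(A)|\le\frac\varepsilon4\big(\hat\pi(A)+\pi(A)+\beta\big).$$
Rearranging proves the theorem. ∎

### A.3 Proof of Theorem 4

We use the following results of Stockmeyer (1985) and Jerrum et al. (1986), which hold relative to any oracle. Let $f$ be a nonnegative integer function on strings of polynomial length, computable in polynomial time. Then $\sum_zf(z)$ can be approximated within a factor $1\pm1/r$ in time polynomial in the input and $r$. This can be done deterministically with a $\Sigma_2^p$ oracle, or with an NP oracle and failure probability $2^{-r}$. If the sum is positive, an NP oracle also allows sampling within total variation $1/r$ of the law proportional to $f$. Rational weights are handled by scaling and rounding.

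**Approximable functions.** Call a function $0\le F\le2^{\mathrm{poly}}$ *approximable* if it can be computed within $F/r+2^{-r}$ in polynomial time, with $r$ in unary and an oracle for some fixed level of the hierarchy. Approximable functions are closed under:

- sums with exponentially many terms;
- products with polynomially many factors;
- division by an approximable function that is at least $2^{-\mathrm{poly}}$;
- differences $F-F'$ with $F'\le F/2$.

Allowing bounded-error randomization does not enlarge the class, since approximate counting and binary search find an approximate median of an algorithm's outputs. In particular, $\rho$, $a$, $b$ and the distribution $\mu$ of Theorem 1 are approximable.

Theorem 2 yields one more closure property.

> $(\ast)$ Suppose a chain has a $(\mathrm{poly},2^{\mathrm{poly}})$-checkpoint rule with $\mu\ge2^{-\mathrm{poly}}$, and the entries of $\mu$, $P$ and $O$ are approximable. Then its stationary masses are approximable.

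Indeed, truncating the series for $G$ after polynomially many terms shows that $Q$ and $T$ are approximable. We can then run Algorithm 1 with $\beta$ exponentially small, solving the meta-chain by linear programming. Approximate sampling from $\mu$ adds only an inverse-polynomial failure probability.

**Part 1.** We apply $(\ast)$ twice, first to a single turn and then to the whole game. Let $W_k$ be the matrix of player $k$'s move rates, including the diagonal entries $1/m$. For approximable $\kappa\ge0$, put
$$H^\kappa=\operatorname{diag}\Big(\frac1{\kappa+a+b}\Big),\qquad\Gamma_k^\kappa=\sum_{r\ge0}(H^\kappa W_k)^rH^\kappa,\qquad R_k^\kappa=\Gamma_k^\kappa W_k .$$
Thus $R_k^\kappa$ sums over one or more consecutive moves of player $k$, with time discounted at rate $\kappa$.

We claim that $\Gamma_1^\kappa(x,y)$ is approximable. Consider the chain on the column of $x$ and an extra state $\dagger$. It has rates $W_1$ within the column, rate $\kappa+b(s)\ge1/m$ from $s$ to $\dagger$, and rate one from $\dagger$ to $x$. Its stationary distribution $\pi'$ satisfies
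$$\Gamma_1^\kappa(x,y)=\pi'(y)/\pi'(\dagger),\qquad\pi'(\dagger)\ge1/(m+1).$$
The expected time to reach $\dagger$ is at most $m$, so condition 3 of Definition 1 holds with bound $2m$.

Stop this chain whenever it jumps to $\dagger$. After a move $s\to s'$ within the column, stop with probability $a(s)/(a(s)+a(s'))$. Among any $\ell$ consecutive such moves, one has $a(s')\le2a(s)$, and so stops with probability at least $1/3$. The number of jumps therefore has mean at most $4\ell$ and an exponential tail.

Each jump leads to a stop at $s'$ with probability at most $1/a(s')$, so $P(s,s')\le4\ell/a(s')$. The $i$-th best row of the column has $a\ge i/m$, so $\sum_{s'}1/a(s')\le m(1+\ln N)$. Together with $P(s,\dagger)\le1$, this gives condition 1 with polynomial $C$. Condition 2 holds because all total rates are at most $2^{\mathrm{poly}}$. Up to exponentially small error, $P$ and $O$ are sums over paths of polynomial length. The claim now follows from $(\ast)$. The same argument applies to player 2, so both matrices $R_k^\kappa$ are approximable.

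We next express the trials of Appendix A.1 in these terms. Write $\bar k=3-k$. The discounted transition and occupation matrices of one round are
$$U^\kappa=\sum_kR_k^\kappa H^\kappa W_{\bar k},\qquad V^\kappa=(I+R_1^\kappa+R_2^\kappa)H^\kappa .$$
Given $j$ and $\lambda$, the occupation matrix and terminal law of a trial are
$$\mathrm{Time}=(U^0)^{j-1}(I+U^\lambda)V^\lambda,\qquad\mathrm{End}=\lambda\,\mathrm{Time}+(U^0)^{j-1}(U^\lambda)^2 .$$
For a fixed $y$, put $\kappa_1=\lambda+a(y)/L$, $\kappa_2=\lambda+b(y)/L$ and $\kappa_*=\kappa_1+\kappa_2-\lambda$. The probability of accepting at $y$ is
$$\mathrm{Acc}(x,y)=\frac\lambda2\Big[(U^0)^{j-1}\sum_kR_k^\lambda\big(H^\lambda W_{\bar k}R_k^{\kappa_{\bar k}}+R_{\bar k}^{\kappa_k}\big)H^{\kappa_*}\Big](x,y).$$
Here $k$ is the player who opens round $j$. The two terms correspond to whether or not she moves in round $j+1$.

Average these matrices over $j,\lambda$, and put $\mathrm{Rej}=\mathrm{End}-\mathrm{Acc}$. This is approximable because $\mathrm{Acc}\le\mathrm{End}/2$, and its row sums are at most $1-1/L$. Truncation shows that $P=\sum_r\mathrm{Rej}^r\mathrm{Acc}$ and $O=\sum_r\mathrm{Rej}^r\mathrm{Time}$ are approximable. Theorem 1 and $(\ast)$ prove Part 1, since the closure properties were nested only a constant number of times.

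**Part 2.** In a tie-free zero-sum game with $\alpha=\infty$, neither $\mathcal L$ nor $\pi$ depends on $m$, so take $m=2$. During a turn, let $u$ be the mover's number of strictly better policies. This number never increases. With probability at least $1/2$, the next move either ends the turn or brings it below $u/2$. Turn lengths thus have exponential tails beyond $O(\ell)$.

The numbers of trials and checkpoints have geometric tails. So an episode exceeds $\mathrm{poly}(\ell,1/\gamma,t)$ moves or trials with probability at most $2^{-t}$. Holding times have mean at most one. Up to exponentially small error, $Q$ and $T$ are therefore each a single sum over records of polynomial length, listing the moves and the parameters and outcomes of the trials.

By the formulas above, the weight of a record is a product of explicit constants and factors $1/(\kappa+a+b)$. A rejected trial may instead contribute a difference of two such products, the second at most half the first. It thus suffices to approximate $a$ and $b$ within a factor $1\pm1/\mathrm{poly}$ in deterministic polynomial time. An NP oracle then evaluates the sums and samples from $\mu$.

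We do this by the rounding method for knapsack counting (cf. Gopalan et al., 2011). Fix the opponent's policy. By perfect recall, the payoff of a reduced policy is a constant plus a sum of weights on the actions it selects. The multiset of all such payoffs is built up the player's decision tree by shifts, unions at information sets, and Minkowski sums over parallel information sets.

Represent each multiset by its tail count $t\mapsto\#\{v\ge t\}$, rounded down to a power of $1+\xi$ when it is nonzero. This function has $O(1+\xi^{-1}\log N)$ steps. A union preserves the larger multiplicative error, a Minkowski sum multiplies the errors, and each rounding costs a factor $1+\xi$. The total factor is $(1+\xi)^{\mathrm{poly}}$, so an inverse-polynomial $\xi$ suffices. The final tail count at the current payoff is $a(s)+1/2$ or $b(s)+1/2$. Since $a,b\ge1/2$, this gives the required approximations.

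**Part 3.** For circuit games, approximate $a$ and $b$ by randomized counting with an NP oracle. Amplify and fix the random bits, so that with high probability the approximation is correct at every profile. Then apply the argument of Part 2 relative to this oracle. ∎

### A.4 A Family of Game Trees

Both reductions use *opening games*. Each player privately chooses an opening from a list of polynomial size, together with a bit string whose length depends on the opening. For each pair of openings, the payoffs are integers and are affine in each string separately.

Such a game is a game tree of polynomial size. After the openings, chance privately shows each player a uniformly random position of her string, and she names the bit there. For strings $x,y$ of lengths $n,n'$, the payoff
$$c+\sum_ic_ix_i+\sum_jc'_jy_j+\sum_{i,j}c_{ij}x_iy_j$$
is the expectation of the leaf payoff $c+nc_ix_i+n'c'_jy_j+nn'c_{ij}x_iy_j$. The reduced policies are exactly the pairs of an opening and a string.

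To remove ties, number each player's policies consecutively, by opening and then by the binary value of the string. Add $(\mathrm{index}_1-\mathrm{index}_2)/(2N)$ to player 1's payoff and subtract it from player 2's. This term is affine in the strings, and it preserves strict preferences and the zero-sum property. Every unilateral deviation now changes the deviator's payoff by at least $1/(2N)$. Below we give payoffs before this perturbation.

### A.5 Proof of Theorem 5

First let $\alpha=\infty$, so that every response-graph edge has rate one. Take a CNF formula on $n\ge2$ variables. Let $t_c(x)$ count the true literals of clause $c$ under assignment $x$. Put $w=2^{3n+5}$ and $v=2^{n+1}w$.

Player 1 has openings $\mathsf R,\mathsf X,\mathsf F_0,\mathsf F_1$. The string of an $\mathsf X$-policy begins with an assignment $x$. Player 2 has openings $\mathsf Z$, $\mathsf E$, and $(c,\sigma)$ for each clause $c$ and bit $\sigma$. All other bits are padding. The table gives the number of policies in each opening and the payoff $M$ to player 1.

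| | $\mathsf Z$ ($w$ policies) | $\mathsf E$ (1 policy) | $(c,\sigma)$ ($w^3$ policies) |
|---|---|---|---|
| $\mathsf R$ ($w$ policies) | $0$ | $-1$ | $1$ |
| $\mathsf X$ ($2^nw$ policies) | $-1$ | $3$ | $6t_c(x)-3$ |
| $\mathsf F_{\sigma'}$ ($w^3$ policies) | $-2$ | $2$ | $2$ if $\sigma=\sigma'$, otherwise $-3$ |

Call a row *good* if it is an $\mathsf X$-policy with a satisfying assignment. Partition the profiles as follows.

- In the $\mathsf Z$-columns, $A$ consists of the $\mathsf R$-rows, $Y'$ of the good rows, and $E_1$ of the remaining rows.
- In the other columns, $Y$ consists of the good rows, $E_2$ of the remaining profiles with $M\ge3$, and $U$ of the profiles with $M\le2$.

Let $E_3\subseteq U$ consist of the $\mathsf R$-rows in the clause columns. We repeatedly use that the stationary flow into a set equals the flow out of it.

Every profile of $E_i$ has at least $w^3$ edges leaving $E_i$. For $E_1$ and $E_2$, player 2 can obtain $M=-3$. For $E_3$, player 1 can obtain $M=2$. Every profile outside $E_i$ has at most $v$ edges into it. Indeed, $E_1$ is entered only by a move to $\mathsf Z$ or $\mathsf X$, $E_2$ only by a move to $\mathsf X$, and $E_3$ only by a move to $\mathsf R$. Thus
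$$\pi(E_i)\le v/w^3\qquad(i=1,2,3).$$

Each profile of $A$ has exactly one edge leaving $A$, the move to $\mathsf E$. Counting the entering edges gives
$$\pi(A)=w\big(\pi(Y')+\pi(E_1)+\pi(E_3)\big).\tag{4}$$
If the formula is unsatisfiable, then $Y'$ is empty and $\pi(A)\le2v/w^2\le2^{-n}$.

Suppose it is satisfiable. Every profile of $U$ has at least $w$ edges into $Y$, and every profile of $Y$ has $w$ edges into $Y'$. A profile of $Y$ or $Y'$ has at most $v$ edges leaving its set. Hence
$$w\,\pi(U)\le v\,\pi(Y),\qquad w\,\pi(Y)\le v\,\pi(Y').$$
By (4), $\pi(Y')\le1/w$. Therefore
$$1-\pi(A)\le\frac{3(v/w)^2}w+\frac{2v}{w^3}\le2^{-n}.$$
This proves NP-hardness.

For circuit games, start from a sentence $\exists x\,\forall c\ \varphi(x,c)$. Let $c$ range over all strings and set $t_c(x)=\varphi(x,c)$. None of the estimates depends on the number of values of $c$, so the same argument proves $\Sigma_2^p$-hardness.

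Finally, let $\alpha$ be finite. Scale the payoffs so that every deviation changes the deviator's payoff by at least $g$. Each off-diagonal rate is then within $e^{-\alpha g}$ of its value at $\alpha=\infty$. If $-\mathcal L_\infty h=\mathbf 1_A-\pi_\infty(A)$, then $\pi_\alpha\mathcal L_\alpha h=0$ gives
$$|\pi_\alpha(A)-\pi_\infty(A)|\le2Ne^{-\alpha g}\operatorname{osc}h .\tag{5}$$
By Theorem 1, a number $g$ with polynomially many bits makes this smaller than $1/12$. ∎

### A.6 Proof of Theorem 6

**A program that always settles on the answer.** Fix a deterministic polynomial-space decider and an input. Consider registers holding a machine configuration, a counter whose range exceeds the running time, and a flag. Define an update of these registers as follows.

- If the counter is maximal, set the flag according to whether the configuration is accepting. Then restore the initial configuration and reset the counter.
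- Otherwise, increment the counter and advance the machine by one step. Halted or invalid configurations stay unchanged.

From any register contents, the flag equals the correct answer forever after the second reset.

Implement the update by a cyclic straight-line program, which computes the new contents in scratch registers and then copies them back. Pad it to an even length of at least four. Instruction $p$ has the form $z_{i_p}\leftarrow g_p(z_{j_p},z_{k_p})$ for a Boolean gate $g_p$.

A *state* is a triple $c=(p,e,z)$, where $z$ lists all registers and $e\in\{0,1\}^2$. Define $\mathrm{next}(c)=(p+1,e',z')$, with $p+1$ taken cyclically, by the equations
$$e'_1=z_{j_p},\qquad e'_2=z_{k_p},\qquad z'_{i_p}=g_p(e'),\qquad z'_i=z_i\ \ (i\ne i_p).$$
Every periodic state of $\mathrm{next}$ has the correct flag. For states $c,c'$ with consecutive instruction numbers, let $\mathrm{err}(c,c')$ count the violated equations. Given $p$ and $e'$, it is affine in each of $z$ and $z'$.

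**The game.** Player 1 chooses a state with even $p$, and player 2 a state with odd $p$. The opening is $(p,e)$ and the string is $z$. A player who holds $c$ against $c'$ receives
$$\begin{cases}1-2\,\mathrm{err}(c',c)&\text{if }p=p'+1,\\-2\,\mathrm{err}(c,c')&\text{if }p'=p+1,\\-1&\text{otherwise.}\end{cases}$$
This is an opening game. The payoff is $1$ if $c=\mathrm{next}(c')$, is $0$ if $c'=\mathrm{next}(c)$, and is negative otherwise.

Call a profile *linked* if one of its states, the *leader*, is the successor of the other. Every unlinked profile has an edge to a linked one, since a player can move to the successor of her opponent's state.

At a linked profile, the leader's owner has no better response. Even after ties are broken, the other player can move only to another predecessor of the leader or to the leader's successor. The latter move is always available. Thus the linked profiles form a closed set, and every edge among them either keeps the leader or advances it by $\mathrm{next}$.

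It follows that every profile in an SSCC is linked and, by strong connectivity, has a periodic leader. The leader's flag is then the machine's answer. So finding such a profile is PSPACE-hard.

Let $A$ be the set of linked profiles whose leader has flag one. At $\alpha=\infty$, α-Rank is supported on the SSCCs. Hence $\pi_\infty(A)$ is one if the machine accepts and zero otherwise.

For finite $\alpha$, apply (5) with
$$h(x)=\mathbb E_x\int_0^\infty\big(\mathbf 1_A(X_t)-\pi_\infty(A)\big)\,dt,$$
computed for the process with $\alpha=\infty$. The integrand vanishes on every SSCC. Each profile has a path of at most $N^2$ edges to an SSCC, and out-degrees are below $2N$. So $\operatorname{osc}h\le e^{\mathrm{poly}(N)}$. A scale $g=\mathrm{poly}(N)$, which has polynomially many bits, makes the right side of (5) smaller than $1/3$. ∎
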